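# Admissible Exponents of Semigroup Kernels on Finite Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Two finite sets of points can be compared through a negative power of the regularized determinant of the covariance operator of their merger, computed in the feature space of a base kernel. Exponents which are multiples of $1/2$ always give a positive definite (p.d.) kernel. We prove that any other exponent fails once the regularization is small, for every short-range base kernel on $\mathbb R^d$ with $d\ge2$. No stationarity, isotropy or differentiability is assumed, and the statement is false on the line. For these covariances we also settle the existence problem for permanental fields: a chi-square field exists only for an integer number of degrees of freedom. Both results follow from a universality theorem, by which a single short-range kernel, reweighted at finitely many points, approximates every covariance matrix.

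## 1 Introduction

Consider objects described by finite lists of points of a space $\mathcal X$, for instance images described by the positions of their black pixels, and let $\kappa$ be a p.d. kernel on $\mathcal X$ with feature map $x\mapsto\xi_x$. A list is identified with its empirical probability measure $\mu$, whose dispersion is recorded by the covariance operator $S_\mu=\mu[\xi\xi^*]-\mu[\xi]\mu[\xi]^*$. Cuturi and Vert [1] proposed to call two lists similar when their merger has little dispersion. Up to a normalization on the diagonal, they were led to

$$k_{\alpha,\eta}(\mu,\mu')=\det\left(I+\eta^{-1}S_{(\mu+\mu')/2}\right)^{-\alpha},\qquad \alpha,\eta>0,\tag{1}$$

where $\alpha$ is the $2\beta$ of their closed formula (3). The exponent was meant as a tunable width, with the expectation that large values would ensure positive definiteness. That property was left unproved. It was obtained for $\alpha=1/2$, hence whenever $2\alpha\in\mathbb N$, in [2]. This leaves open whether the width can be tuned continuously for the base kernel one actually uses.

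The same question has a long history in probability, starting with Lévy [3]. An *$\alpha$-permanental field* with kernel $\kappa$ is a nonnegative random field $\chi$ such that

$$\mathbb E\,e^{-\nu[\chi]}=\det\Big(I+\sum_x\nu_x\,\xi_x\xi_x^*\Big)^{-\alpha}\tag{2}$$

for all finitely supported positive measures $\nu$ [4]. Up to a factor $2$ it is a chi-square field with $2\alpha$ degrees of freedom, and such fields direct the boson point processes of [5]. Kernels of finite rank admit a half-line of exponents by Gindikin's theorem [6, 7], whose consequence for determinant kernels on matrices is drawn in [8]. Networks of bounded treewidth also admit a half-line [9]. The kernels admitting *every* exponent are, up to rescaling, Green functions of Markov processes [10, 11, 12]. Brändén [13] proved that only multiples of $1/2$ are admissible for *all* kernels, with counterexamples built for the purpose. We know of no earlier determination of the admissible exponents for a fixed kernel such as the Laplace, Matérn or Gaussian kernel of the plane.

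We show that every short-range kernel of the plane contains all these counterexamples, because it can be made to imitate any covariance matrix. Since no symmetry is available, the imitation is built by hand, as a circuit. A variational principle extracts conducting wires from the kernel, and a topological argument provides switches which reverse their signs. The idea of simulating a weighted graph inside a continuous operator is due to Colin de Verdière [14], who also showed that operators on planar graphs can have highly degenerate ground states once the signs of the weights are free [15].

After a first result on the signs of reweighted kernels (Section 2), we prove the universality theorem (Section 3). We deduce the exact set of exponents for (1) and (2) (Section 4), and end with examples, including smooth kernels of arbitrary range (Section 5).

## 2 Tilted kernels

Let $K$ be a real p.d. kernel with feature map $\xi$. A positive semidefinite matrix is regarded as a kernel on its index set. A *potential* for $K$ is a finitely supported signed measure $\nu$ such that $T_\nu=I+\sum_x\nu_x\xi_x\xi_x^*\succ0$. The *tilt* of $K$ by $\nu$ is

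$$K_\nu(x,y)=\langle\xi_x,T_\nu^{-1}\xi_y\rangle .$$

It is the covariance of a centered Gaussian field $f$ of covariance $K$ after its law is reweighted by $e^{-\nu[f^2]/2}$, and it generalizes the resolvent kernels of [4]. We also tilt arbitrary functions $g$. On any finite set containing the support of $\nu$, with $\nu$ seen as a diagonal matrix,

$$K_\nu=(I+K\nu)^{-1}K,\qquad g^\nu\stackrel{\rm def}{=}(I+K\nu)^{-1}g .$$

The map $g\mapsto g^\nu$ is linear and injective, and it sends $K(\cdot,y)$ to $K_\nu(\cdot,y)$. The following rules are elementary.

- Tilting by $\nu$ and then by $\nu'$ amounts to tilting by $\nu+\nu'$. Tilting an invertible matrix amounts to adding to its inverse any diagonal matrix which keeps that inverse positive definite.
- The potentials supported by a finite set $Y$ form an open convex subset of $\mathbb R^Y$, on which $g^\nu(x)$ is rational in $\nu$. A finite product of such functions of $\nu$ therefore vanishes identically only if one factor does.
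- Adding a mass $t>-1/K_\nu(y,y)$ at $y$ gives
$$g^{\nu+t\delta_y}(x)=g^\nu(x)+\tau K_\nu(x,y)g^\nu(y),\qquad \tau=\frac{-t}{1+tK_\nu(y,y)}.\tag{3}$$
Here $\tau$ can take any positive value, and $\partial g^\nu(x)/\partial\nu_y=-K_\nu(x,y)g^\nu(y)$.
- If $K_P$ is the Gram matrix of a finite list $P$, and $D$ is diagonal with $D-K_P\succ0$, then $\nu=-D^{-1}$ is a potential and
$$K_\nu(x,y)=K(x,y)+K(x,P)(D-K_P)^{-1}K(P,y).\tag{4}$$

We call $K$ *separating* if $\xi_x$ and $\xi_y$ are linearly independent whenever $x\ne y$. Tilts preserve this property, as well as continuity.

**Proposition 1.** *Every continuous separating kernel on $\mathbb R^2$ has a tilt which takes a negative value.*

On the line, all tilts of $e^{-|x-y|}$ are nonnegative. The proposition reflects the familiar fact that Green functions of the plane are infinite on the diagonal, and the first half of its proof follows the correspondence with Markov processes of [11, 12].

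*Proof of Proposition 1.* Suppose all tilts are nonnegative. Letting the masses on a finite set $Z$ tend to infinity gives $\langle\Pi_Z\xi_x,\Pi_Z\xi_y\rangle\ge0$, where $\Pi_Z$ projects onto the orthogonal complement of $\{\xi_z:z\in Z\}$.

The features are then linearly independent. Indeed, a minimal relation $\sum_{y\in Y}c_y\xi_y=0$ has at least three terms, so two coefficients $c_x,c_y$ have the same sign. For $Z=Y\setminus\{x,y\}$, the vectors $\Pi_Z\xi_x$ and $\Pi_Z\xi_y$ would be nonzero and oppositely directed. Every Gram matrix $K_Y$ is thus invertible. The $\{x,y\}$ block of $K_Y^{-1}$ is the inverse of the Gram matrix of $\Pi_Z\xi_x,\Pi_Z\xi_y$, so the off-diagonal entries of $K_Y^{-1}$ are nonpositive.

Take a closed square $X$ centered at $0$ on which $K(\cdot,0)>0$. Multiplying the features by a positive continuous function, we may assume $K(\cdot,0)=1$ on $X$. For $0\in Y\subset X$ we then have $K_Y^{-1}\mathbf 1=\delta_0$, whence

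$$f^\top K_Y^{-1}f=f(0)^2+\sum_{\{x,y\}\subset Y}c^Y_{xy}\,(f(x)-f(y))^2,\qquad c^Y_{xy}\ge0.\tag{5}$$

The squared norm of the reproducing kernel Hilbert space $\Xi$ of $K$ on $X$ is the increasing limit of (5) over $Y$. Hence $\Xi$ is stable under absolute values. It contains the constants and separates points, so it is dense in $C(X)$ by the lattice form of the Stone–Weierstrass theorem. Choose $F=(f_1,f_2)\in\Xi^2$ uniformly close to the identity. By Brouwer's theorem, $F(X)$ contains a square.

Divide that square into $n^2$ equal cells. Let $\phi_j$ be a $Cn$-Lipschitz function with values in $[0,1]$, equal to $1$ at the center of cell $j$ and to $0$ off its interior. At two points $s,t$ at most two of the $\phi_j$ are nonzero, so $\sum_j(\phi_j(s)-\phi_j(t))^2\le2C^2n^2|s-t|^2$. By (5),

$$\sum_j\|\phi_j\circ F\|^2\le1+2C^2n^2(\|f_1\|^2+\|f_2\|^2).$$

Half of the $n^2$ functions $\phi_j\circ F$ thus lie in a ball of $\Xi$ which does not depend on $n$. Their mutual distances in $C(X)$ equal $1$. This is impossible for large $n$, since the ball is bounded and equicontinuous. $\square$

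## 3 Universality of short-range kernels

For a p.d. kernel $\kappa$ on $\mathbb R^d$, write $\omega(r)=\sup_{|x-y|\ge r}|\kappa(x,y)|$. We say that $\kappa$ is *short-range* if $\kappa(x,x)=1$ for all $x$, its feature map is uniformly continuous, and

$$\omega(r)<1\ \text{ for all } r>0,\qquad \omega(r)=O(r^{-100})\ \text{ as } r\to\infty .$$

We have not tried to optimize the number $100$.

Let $\mathcal M(\kappa)$ be the set of all limits of matrices $[\lambda_i\lambda_j\,\kappa_\nu(x_i,x_j)]_{i,j\le n}$, where the potential $\nu$, the points $x_i$ and the real numbers $\lambda_i$ vary freely. This set is stable under limits, principal submatrices and diagonal rescalings $A\mapsto\Lambda A\Lambda$. It is also stable under tilts, since these compose, are continuous, and satisfy $(\Lambda A\Lambda)_\nu=\Lambda A_{\Lambda^2\nu}\Lambda$. Our main result is the following.

**Theorem 1.** *If $\kappa$ is a short-range kernel on $\mathbb R^d$ with $d\ge2$, then $\mathcal M(\kappa)$ contains every real positive semidefinite matrix, of every size.*

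Restricting $\kappa$ to a plane, we assume $d=2$. The proof uses three lemmas, which supply the switches, the wires and the network joining them.

**Lemma 1.** *Let $K$ be a continuous separating kernel on $\mathbb R^2$, and let $g_1,\dots,g_k$ be linearly independent continuous functions. There are a potential $\nu$ and a point $z$ such that no $g_i^\nu(z)$ vanishes. If $k=2$, the sign of $g_1^\nu(z)g_2^\nu(z)$ can moreover be prescribed.*

*Proof.* Let $g\ne0$ be continuous. The set $N$ of points $x$ such that $g^\nu(x)=0$ for all $\nu$ is closed. If $x\in N$, differentiation gives $K_\nu(x,y)g^\nu(y)=0$ for all $\nu$ and $y$. For $y$ near $x$ the first factor is nonzero at $\nu=0$, so $y\in N$. Thus $N$ is also open, hence empty. Taking the product of the $g_i^\nu(z)$ proves the first claim.

Let now $k=2$. Since $g_2$ can be replaced by $-g_2$, it suffices to derive a contradiction from the assumption that $g_1^\nu(x)g_2^\nu(x)\ge0$ for all $\nu$ and $x$.

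*A change of sign.* The two open sets $\{x:\pm g_1^\nu(x)>0\text{ for some }\nu\}$ cover the plane. Suppose one is empty, say $g_1^\nu\ge0$ for all $\nu$. Letting $\tau\to\infty$ in (3) gives $K_\nu(x,y)g_1^\nu(y)\ge0$. Every potential is a limit of potentials with $g_1^\nu(y)>0$, so all tilts are nonnegative, against Proposition 1. By connectedness the two sets therefore share a point $x_0$.

Join two potentials giving opposite signs to $g_1^\nu(x_0)$ by a polygonal path of potentials, each leg of which changes a single mass. After a small translation of the path, $g_1^\nu(x_0)\neq0$ at all its corners. The sign changes along some leg, which moves the mass of a point $y_0$, and by (3) the zero on that leg is simple. Replacing $K,g_1,g_2$ by their tilts at this zero, we may assume

$$g_1(x_0)=0,\qquad K(x_0,y_0)\,g_1(y_0)\ne0 .$$

*Tied functions.* For each finite $Y\ni y_0$, the equation $g_1^\nu(x_0)=0$ defines near $0$ a connected analytic hypersurface $H_Y\subset\mathbb R^Y$. Call a continuous function $h$ *tied* if $h^\nu(x_0)$ vanishes on every $H_Y$. Since $g_1^\nu(x_0)$ changes sign across $H_Y$, our assumption makes $g_2$ tied. Let $U$ be the set of points $y$ such that $K(\cdot,y)$ is not tied. It is open and contains $x_0$.

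We claim that every tied $h$ is a constant multiple of $g_1$ on $\overline U$. Given $y\in U$, choose $Y\supset\{y,y_0\}$ such that $K_\nu(x_0,y)$ does not vanish identically on $H_Y$. The gradients of $h^\nu(x_0)$ and $g_1^\nu(x_0)$ are both normal to $H_Y$, so on $H_Y$

$$K_\nu(x_0,y)\,K_\nu(x_0,y_0)\,\big[h^\nu(y)g_1^\nu(y_0)-h^\nu(y_0)g_1^\nu(y)\big]=0 .$$

By analyticity the bracket vanishes on $H_Y$. Its value at $\nu=0$ proves the claim.

Taking $h=g_2$ shows that $\overline U\ne\mathbb R^2$. The boundary of $U$ then disconnects the plane, so it contains two distinct points $b_1,b_2$. They are not in $U$, so both functions $K(\cdot,b_i)$ are tied, hence multiples of $g_1$ on $\{b_1,b_2\}$. The Gram matrix of $b_1,b_2$ is singular, a contradiction. $\square$

The next lemma finds, along any segment, points between which the nearest-neighbor couplings dominate all others. From now on $c$ and $C$ denote positive constants whose values may change.

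**Lemma 2.** *Every segment carries points $x_0,\dots,x_N$, of which $x_0$ and $x_N$ are its ends, and real numbers $a_0,\dots,a_N$, such that*

$$1\le|a_i|\le C,\qquad |x_i-x_{i-1}|\le C,\qquad |i-j|\le C(1+|x_i-x_j|),\tag{6}$$

*and such that $w_{ij}=a_ia_j\kappa(x_i,x_j)$ satisfies, for all $u\in\mathbb R^{N+1}$,*

$$\sum_{i<j}w_{ij}(u_j-u_i)^2\ge c\sum_{m=1}^N(u_m-u_{m-1})^2.\tag{7}$$

*The constants depend only on $\kappa$. We call such a family a wire.*

*Proof.* Put $\psi(b,b')=(bb')^{-48}\min(b,b')^{-2}$, which decreases in each variable. A *chain* is a finite sequence of points $x_i$ of the segment, leading from one end to the other, with sizes $b_i\ge1$ such that

$$|\kappa(x_{i-1},x_i)|\ge\psi(b_{i-1},b_i)\quad\text{for all } i.$$

Its cost is $\sum_ib_i$. By uniform continuity there is $\rho>0$ such that $\kappa(x,y)\ge1/2$ when $|x-y|\le\rho$. Since $\psi(b,2)\le1/2$, two points $x,y$ of any sizes can be joined through new points of size $2$, at an extra cost of at most $C(1+|x-y|)$. So chains exist, and by compactness one has minimal cost. We fix it and set $s_{ij}=\sum_{i<l<j}b_l$.

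Rejoining $x_i$ to $x_j$ in this way shows that $s_{ij}\le C(1+|x_i-x_j|)$, which gives the last inequality of (6). Let $\lambda$ be the length of the longest step. Lowering $b_i$ to $1$ and rejoining $x_i$ to its neighbors shows that $b_i\le C(1+\lambda)$ for all $i$. Therefore $\omega(\lambda)\ge c(1+\lambda)^{-98}$, which bounds $\lambda$ and all the sizes. We take $a_i=\pm b_i^{48}$, with signs chosen successively so that

$$w_{m-1,m}\ge\beta_m^{-2},\qquad\beta_m=\min(b_{m-1},b_m).$$

Let now $j\ge i+2$ and $s=s_{ij}$. We have $|\kappa(x_i,x_j)|\le\psi(b_i+s/2,\,b_j+s/2)$. Otherwise we could increase $b_i$ and $b_j$ by slightly less than $s/2$, delete the points between them, and lower the cost. With $\theta=b_i/(b_i+s/2)$, $\theta'=b_j/(b_j+s/2)$ and $\theta_0=\min(\theta,\theta')$, this reads

$$|w_{ij}|\le(\theta\theta')^{48}\,\frac{4(1-\theta_0)^2}{s^2}\le\frac{16}{49^2}\,\frac{\theta\theta'}{s^2},$$

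because $\theta_0^{47}(1-\theta_0)^2\le(2/49)^2$. Each step $m$ with $i<m\le j$ has an endpoint strictly between $i$ and $j$, so $\beta_m\le s$ and $\sum_{i<m\le j}\beta_m\le2s$. Writing $d_m=u_m-u_{m-1}$, the Cauchy–Schwarz inequality gives $(u_j-u_i)^2\le2s\sum_{i<m\le j}d_m^2/\beta_m$. Hence

$$\sum_{j\ge i+2}|w_{ij}|(u_j-u_i)^2\le\frac{32}{49^2}\sum_m\frac{d_m^2}{\beta_m^2}\sum_{\substack{i<m\le j\\ j\ge i+2}}\theta\theta'\,\frac{\beta_m}{s_{ij}} .$$

Fix $m$ and $k\ge0$, put $t=2^k\beta_m$, and consider the pairs of the inner sum with $t\le s_{ij}<2t$. For them $\theta\le\min(1,2b_i/t)$. The indices $i$ which occur, except the smallest, have total size less than $2t$. The bounds $\min(1,2b_i/t)$ thus add up to at most $5$, and the same holds for the indices $j$. These pairs contribute at most $25\cdot2^{-k}$, so the inner sum is at most $50$. Since $1600/49^2<2/3$, the left side of (7) is at least $\frac13\sum_m d_m^2/\beta_m^2$. $\square$

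We now lay wires along a dilated drawing of a graph. Adjacent vertices become coupled through a term of rank one, of order $1/L$ like the conductance of a wire of length $L$.

**Lemma 3.** *Let $\Gamma$ be a finite graph drawn in $\mathbb R^2$ with straight edges and no crossing. There exist*

- *tilts $K^{(L)}$ of $\kappa$, indexed by a sequence $L\to\infty$,*
- *a number $\gamma_e>0$ for each edge $e$,*
- *for each vertex $p$, a continuous separating kernel $K^{(p)}$ on $\mathbb R^2$ and linearly independent continuous functions $(g_{p,e})_{e\ni p}$,*

*such that, for all $x,y\in\mathbb R^2$ and all vertices $p\ne q$,*

$$K^{(L)}(Lp+x,Lp+y)\to K^{(p)}(x,y),$$

$$L\,K^{(L)}(Lp+x,Lq+y)\to\begin{cases}-\gamma_e\,g_{p,e}(x)\,g_{q,e}(y)&\text{if } e=pq\text{ is an edge},\\0&\text{otherwise.}\end{cases}$$

*Proof.* *Geometry.* Let $R\ge1$ and take $L$ large compared with $R$. For each edge $pq$, put a wire on the segment $[Lp,Lq]$ shortened by $R$ at both ends. It has between $cL$ and $CL$ points. Let $P$ be the concatenation of all wires, and let the depth $\delta_i$ of $i\in P$ be its number of steps to the nearer end of its wire. Distinct edges are disjoint or meet at a positive angle. By (6), for any vertex $p$ and for $i,j$ on different wires,

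$$|x_i-Lp|\ge c(R+\delta_i),\qquad |x_i-x_j|\ge c(R+\delta_i+\delta_j).\tag{8}$$

Constants never depend on $L$, and do not depend on $R$ until we fix it.

A wire $x_0,\dots,x_N$ has *links* $m=0,\dots,N+1$. Link $m$ is located at $x_m$, with $x_{N+1}=x_N$. For any two links put $r_{mm'}=1+|x_m-x_{m'}|$. A disc of radius $r\ge1$ contains at most $Cr$ links. For vectors $u$ indexed by points and $d$ indexed by links, define on each wire

$$(\nabla u)_m=u_m-u_{m-1},\qquad (Vd)_i=\begin{cases}\ \ \sum_{m\le i}d_m&\text{if } i\le N/2,\\-\sum_{m>i}d_m&\text{otherwise,}\end{cases}$$

where $u_{-1}=u_{N+1}=0$. Let $Z$ and $E$ be matrices with one column per edge: $Z_e$ is the indicator of all links of the wire $e$, and $E_e$ that of its middle link $\lfloor N/2\rfloor+1$. The range of $\nabla$ is $\ker Z^\top$, and

$$V\nabla=I,\qquad\nabla V=I-EZ^\top,\qquad V_{im}\ne0\ \Rightarrow\ |x_i-x_m|\le C(1+\delta_i).\tag{9}$$

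*The tilt.* Let $A'$ be the block diagonal symmetric matrix whose quadratic form on each wire is

$$d_0^2+d_{N+1}^2+\sum_{i<j}w_{ij}(d_{i+1}+\dots+d_j)^2 .$$

By (7), $A'\succeq cI$. By (6), $|w_{ij}|\le C|i-j|^{-100}$, so $|A'_{mm'}|\le Cr_{mm'}^{-98}$.

Let $X_{ij}=a_ia_j\kappa(x_i,x_j)$ when $i,j$ lie on different wires, and $X_{ij}=0$ otherwise. If $V_{im}X_{ij}V_{jm'}\ne0$, then (8) and (9) give $|x_i-x_j|\ge c(R+\delta_i+\delta_j+r_{mm'})$. Summing over $i$ and $j$,

$$|(V^\top XV)_{mm'}|\le C(R+r_{mm'})^{-98}.$$

The absolute row sums of this matrix are $O(R^{-97})$. We fix $R$ so large that $A=A'-V^\top XV$ satisfies $cI\preceq A\preceq CI$. We also have $|A_{mm'}|\le Cr_{mm'}^{-98}$.

The inverse $B=A^{-1}$ inherits some decay, by a standard argument related to [16]. Let $\Theta$ be the diagonal matrix of one coordinate of the $x_m$. The first ten iterated commutators of $\Theta$ with $A$ have bounded absolute row and column sums, hence bounded norms. By $[\Theta,B]=-B[\Theta,A]B$ and the Leibniz rule, those of $\Theta$ with $B$ have bounded norms too. Thus

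$$|B_{mm'}|\le Cr_{mm'}^{-10}.\tag{10}$$

The matrix $M=\nabla^\top A\nabla$ is positive definite, with off-diagonal entries $-a_ia_j\kappa(x_i,x_j)$. So $M=a(D-\kappa_P)a$, where $a=\operatorname{diag}(a_i)$ and $D$ is diagonal with $D_i>1$. We let $K^{(L)}$ be the corresponding tilt (4). Put

$$k(x)=(a_i\kappa(x_i,x))_{i\in P},\qquad\phi(x)=V^\top k(x),\qquad G(x)=Z^\top B\phi(x),\qquad W=Z^\top BZ .$$

The ranges of $A^{1/2}\nabla$ and $A^{-1/2}Z$ are orthogonal complements. Adding the two orthogonal projections gives $\nabla M^{-1}\nabla^\top=B-BZW^{-1}Z^\top B$. Since $k=\nabla^\top\phi$, formula (4) becomes

$$K^{(L)}(x,y)=\kappa(x,y)+\phi(x)^\top B\phi(y)-G(x)^\top W^{-1}G(y).\tag{11}$$

*The limit.* Let $x,y$ range over a bounded set. By (8) and (9),

$$|\phi(Lp+x)_m|\le C(1+|x_m-Lp|)^{-99}.$$

Moreover $|k(Lp+x)_i-k(Lp+y)_i|\le C\|\xi_{Lp+x}-\xi_{Lp+y}\|^{1/2}|x_i-Lp|^{-50}$. The maps $x\mapsto\phi(Lp+x)$ are therefore bounded and equicontinuous in $\ell^1$ norm, uniformly in $L$. By (10), the entries of $B\phi(Lp+x)$ are at most $C(1+|x_m-Lp|)^{-10}$ in absolute value.

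Consequently the functions $G_e(Lp+\cdot)$ are bounded and equicontinuous, and tend to $0$ if $p\notin e$. The first two terms of (11) at $(Lp+x,Lq+y)$ are bounded and equicontinuous if $p=q$, and are $O(L^{-10})$ if $p\neq q$. Finally $cL\le W_{ee}\le CL$, while $|W_{ee'}|\le C$ for $e\ne e'$ by (8) and (10).

Along a subsequence, $LW^{-1}\to\operatorname{diag}(\gamma_e)$ with $\gamma_e>0$. By the Arzelà–Ascoli theorem we may also assume that $G_e(Lp+\cdot)\to g_{p,e}$ and $K^{(L)}(Lp+\cdot,Lp+\cdot)\to K^{(p)}$, locally uniformly. The announced limits follow from (11). Since $K^{(L)}-\kappa$ is p.d., the Gram matrix of $K^{(p)}$ at $x\ne y$ has eigenvalues at least $1-\omega(|x-y|)>0$. So $K^{(p)}$ is separating.

*Independence.* Let $\mathbf e_i$ be the unit vector of $i\in P$. We have $a_ik(x_i)=a_i^2D_i\mathbf e_i-M\mathbf e_i$, and (9) gives

$$Z^\top BV^\top M=Z^\top B(I-ZE^\top)A\nabla=-WE^\top A\nabla .$$

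Hence

$$G(x_i)=a_iD_i\,Z^\top BV^\top\mathbf e_i+a_i^{-1}WE^\top A\nabla\mathbf e_i .$$

Take coefficients $(t_{e'})_{e'\ni p}$ with $\max|t_{e'}|=|t_e|=1$. Let $i$ be the point of the wire $e$ lying $n$ steps from its end near $Lp$, with $n$ fixed. The last term above is $O(L^{-97})$, because all middle links are at distance at least $cL$ from $x_i$. Also $V^\top\mathbf e_i=\pm\mathbf 1_n$, where $\mathbf 1_n$ is the indicator of the $n+1$ links between $i$ and that end. By (6), (8) and (10), with constants independent of $n$,

$$\mathbf 1_n^\top B\mathbf 1_n\ge cn,\qquad|(Z_e-\mathbf 1_n)^\top B\mathbf 1_n|\le C,\qquad|Z_{e'}^\top B\mathbf 1_n|\le C\quad(e'\ne e).$$

As $|a_iD_i|\ge1$, we can fix $n$ such that $|\sum_{e'}t_{e'}G_{e'}(x_i)|\ge1$ for all large $L$. The points $x_i-Lp$ stay bounded and the convergence is locally uniform, so $\sum_{e'}t_{e'}g_{p,e'}\ne0$. $\square$

*Proof of Theorem 1.* It suffices to show that $Q^{-1}\in\mathcal M(\kappa)$ for every matrix $Q\succ0$. The graph of $Q$ has an edge $pq$ whenever $p\ne q$ and $Q_{pq}\ne0$.

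*Planar graphs.* Suppose this graph is planar. Draw it with straight edges, by Fáry's theorem, and add a vertex at the midpoint of each edge. Apply Lemma 3 to the resulting graph $\Gamma$. Given a potential $\nu_p$ for $K^{(p)}$ and a point $z_p$ at each vertex of $\Gamma$, define

$$J_{pq}=-\gamma_e\,g_{p,e}^{\nu_p}(z_p)\,g_{q,e}^{\nu_q}(z_q)$$

on the edges $e=pq$ of $\Gamma$, and $J_{pq}=0$ elsewhere. Use Lemma 1 first at the original vertices and then at the midpoints, which have degree two. We obtain

$$J_{ps}J_{sq}\,Q_{pq}<0\quad\text{whenever } s\text{ is the midpoint of } pq.\tag{12}$$

Let $Y_p$ consist of $z_p$ and the support of $\nu_p$. The Gram matrix of $K^{(L)}$ on the union of the sets $Lp+Y_p$ is $U_L+H_L/L$, where $U_L$ is its block diagonal part. Lemma 3 gives limits $U_L\to U$ and $H_L\to H$. The direct sum $\nu$ of the $\nu_p$ is a potential for $U$, hence for all nearby Gram matrices. Tilting by $\nu$ is a smooth map which preserves block diagonal matrices, and its differential at $U$ is

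$$H\mapsto(I+U\nu)^{-1}H(I+\nu U)^{-1}.$$

After this tilt, the Gram matrix of the points $Lp+z_p$ therefore has off-diagonal entries $(J_{pq}+o(1))/L$, and its diagonal entries have positive limits. We rescale the diagonal to $1$ and still write $J$ for the rescaled matrix, which satisfies (12). Thus $\mathcal M(\kappa)$ contains matrices $I+(J+o(1))/L$, whose inverses are $I-(J+o(1))/L$.

Let $D$ be diagonal with $D-J\succ0$. Tilting by $D/L-I$, dividing by $L$ and letting $L\to\infty$ shows that $(D-J)^{-1}\in\mathcal M(\kappa)$. At midpoints $s$ and original vertices $p$, choose

$$D_s=-\frac{J_{ps}J_{sq}}{Q_{pq}}>0,\qquad D_p=Q_{pp}+\sum_s\frac{J_{ps}^2}{D_s}.$$

The Schur complement of $D-J$ on the original vertices is $Q$. So $D-J\succ0$, and $Q^{-1}$ is a principal submatrix of its inverse.

*Crossings.* In general, draw the graph with finitely many crossings, each involving two edges, and argue by induction on their number. We use a linear version of the planar crossover of circuit theory [17].

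Suppose $pq$ crosses $p'q'$. Add to the quadratic form $u^\top Qu$ a variable $v_0$ placed at the crossing, and variables $v_1,v_2,v_3,v_4$ placed around it on the branches leading to $p,p',q,q'$. Replace the monomials $u_pu_q$ and $u_{p'}u_{q'}$ by $v_3u_q$ and $v_4u_{q'}$. Then add $t$ times the sum of the squares of

$$v_1-u_p,\qquad v_2-u_{p'},\qquad v_0-v_1-v_2,\qquad v_3-v_0+v_2,\qquad v_4-v_0+v_1 .$$

The new edges are the four outer branches, the four spokes $v_0v_i$, and $v_1v_2$, $v_2v_3$, $v_4v_1$. There is thus one crossing less.

When the five linear forms vanish, $v_3=u_p$ and $v_4=u_{p'}$, and we recover the old quadratic form. Taking $u$ and the five forms as coordinates, the new matrix is

$$\begin{pmatrix}Q&Q_1\\Q_1^\top&Q_2+tI\end{pmatrix},$$

with $Q_1,Q_2$ independent of $t$. It is positive definite for large $t$. The $u$-block of its inverse is unaffected by the change of coordinates, so it belongs to $\mathcal M(\kappa)$ by induction. This block tends to $Q^{-1}$ as $t\to\infty$. $\square$

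## 4 Exponents of the kernel built on covariance operators

We can now return to the two problems of the introduction.

**Theorem 2.** *Let $\kappa$ be a short-range kernel on $\mathbb R^d$ with $d\ge2$, and let $\alpha>0$. The following are equivalent:*

*(a) $2\alpha$ is an integer;*

*(b) $k_{\alpha,\eta}$ is p.d. on finite lists for every $\eta>0$;*

*(c) $k_{\alpha,\eta}$ is p.d. on finite lists for a sequence $\eta\to0$;*

*(d) an $\alpha$-permanental field with kernel $\kappa$ exists.*

Thus a large exponent is of no help: if $2\alpha\notin\mathbb N$, the kernel (1) is indefinite for all small $\eta$. Besides Theorem 1, the proof uses the following form of Gindikin's theorem, due to Scott and Sokal [7] (see also [13, Theorem 2.6]). *If positive semidefinite matrices $A_1,\dots,A_n$ span the real symmetric $r\times r$ matrices, and $\det(\sum_i\nu_iA_i)^{-\alpha}$ is completely monotone on $(0,\infty)^n$, then $2\alpha\in\mathbb N$ or $2\alpha\ge r-1$.*

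*Proof.* The implication (a)$\Rightarrow$(b) is the result of [2]. To see it directly, let $f$ be a centered Gaussian field with covariance $\kappa$. Then

$$\det(I+S_\mu/\eta)^{-1/2}=(2\pi\eta)^{-1/2}\,\mathbb E\int_{\mathbb R}e^{-\mu[(f-b)^2]/2\eta}\,db,$$

and the integrand factorizes at $(\mu+\mu')/2$. So $k_{1/2,\eta}$ and its integer powers are p.d. The implication (b)$\Rightarrow$(c) is trivial.

(c)$\Rightarrow$(d). By continuity, $k_{\alpha,\eta}$ is p.d. on all finitely supported probability measures. If $\mu=\eta\nu$ is such a measure and $K$ is the Gram matrix of its support, the formula for a rank-one update of a determinant gives

$$\det(I+S_\mu/\eta)=\eta\,m(\nu)\det(I+K\nu),\qquad m(\nu)=\mathbf 1^\top\nu(I+K\nu)^{-1}\mathbf 1.\tag{13}$$

Fix now a finite set $Y$, with Gram matrix $K$, and finitely many positive measures $\nu_i$ on $Y$. For small $\eta$, complete each $2\eta\nu_i$ to a probability measure $\mu_i$ by spreading the missing mass equally over $N$ further points. Send these points to infinity and away from each other, so that the whole Gram matrix tends to $K\oplus I_N$. With $\nu=\nu_i+\nu_j$ and $h=(\eta^{-1}-|\nu|)/N$, the determinant (13) at $(\mu_i+\mu_j)/2$ tends to

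$$\eta\,(1+h)^N\Big(m(\nu)+\frac{Nh}{1+h}\Big)\det(I+K\nu).$$

Divide by $\eta N(\eta N)^{-N}$, let $\eta\to0$ along the sequence, and then let $N\to\infty$. Only $\det(I+K\nu)$ remains. Hence $\nu\mapsto\det(I+K\nu)^{-\alpha}$ is a p.d. function on the semigroup $\mathbb R_+^Y$.

A bounded continuous p.d. function on this semigroup is the Laplace transform of a unique positive measure on $\mathbb R_+^Y$ [18, Section 4.4]. These measures have mass one and are consistent as $Y$ varies. Kolmogorov's extension theorem provides the field.

(d)$\Rightarrow$(a). Call a positive semidefinite matrix $A$ *admissible* if $\det(I+A\nu)^{-\alpha}=\mathbb E\,e^{-\nu[\chi]}$ for some nonnegative random vector $\chi$ and all $\nu\ge0$. Admissibility passes to principal submatrices and to diagonal rescalings. It passes to limits by the continuity theorem for Laplace transforms.

It also passes to tilts. If $\nu=\nu^+-\nu^-$ is a potential, so is $\nu^+-t\nu^-$ for every $t\le1$, and the corresponding power of the determinant is analytic near $(-\infty,1]$. The abscissa of convergence of the Laplace transform of a positive measure is a singular point of that transform [19, Chapter II, Theorem 5b]. The identity defining $\chi$ therefore extends from $t\le0$ to $t=1$, and so holds for all potentials. Since

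$$\det(I+A(\nu+\nu'))=\det(I+A\nu)\det(I+A_\nu\nu'),$$

reweighting the law of $\chi$ by $e^{-\nu[\chi]}$ shows that $A_\nu$ is admissible.

By (d) and Theorem 1, every positive semidefinite matrix is admissible. Choose $v_1,\dots,v_n\in\mathbb R^r$ such that the $v_iv_i^\top$ span the symmetric matrices, and take $A=t[\langle v_i,v_j\rangle]$. Then $\det(I/t+\sum_i\nu_iv_iv_i^\top)^{-\alpha}$ is completely monotone, and so is its limit as $t\to\infty$. Choosing $r>2\alpha+1$ forces $2\alpha\in\mathbb N$. $\square$

## 5 Examples

A normalized continuous stationary kernel is short-range as soon as it is $O(|x-y|^{-100})$. Indeed, if $|\kappa(0,x)|=1$ with $x\ne0$, then $|\kappa(0,nx)|=1$ for all $n$, which the decay forbids. Theorem 2 thus covers the Gaussian, Laplace, Matérn and powered exponential kernels, all compactly supported continuous stationary kernels, and their tensor products. The class of short-range kernels is moreover stable under products, convex combinations and bi-Lipschitz deformations of $\mathbb R^d$, which yields examples without any symmetry.

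The dimension cannot be lowered. The kernel $e^{-|x-y|}$ is short-range on $\mathbb R$, and the inverses of its Gram matrices $K$ have nonpositive off-diagonal entries and nonnegative row sums. By the Sherman–Morrison formula, the inverse of $K+t\mathbf 1\mathbf 1^\top$ has nonpositive off-diagonal entries for all $t\ge0$. Such matrices are admissible for every $\alpha$ [11]. The case $t=0$ gives (d). Since

$$\det(I+(K+t\mathbf 1\mathbf 1^\top)\nu)=(1+t\,m(\nu))\det(I+K\nu),$$

the limit $t\to\infty$ and (13) give (b), again for every $\alpha$. Continuity cannot be dropped either, since $\kappa(x,y)=\mathbf 1_{x=y}$ admits fields of independent gamma variables of any shape.

For smooth kernels, a much shorter argument dispenses with both the decay and the unbounded domain. It rests on the flat limit of kernel matrices, for which see [20].

**Proposition 2.** *Let $\kappa$ be a $C^\infty$ p.d. kernel on an open subset of $\mathbb R^2$. If the partial derivatives of all orders $\ge0$ of its feature map are linearly independent at some point, then the conclusions of Theorems 1 and 2 hold for $\kappa$.*

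*Proof.* Take that point as origin. Let $\zeta_x$ be either $\Pi_{\{0\}}\xi_x$, which defines a limit of tilts of $\kappa$, or $\xi_x-\xi_0$. For $\mu=\eta\nu+(1-\eta|\nu|)\delta_0$ we have $S_\mu/\eta\to\sum_x\nu_x(\xi_x-\xi_0)(\xi_x-\xi_0)^*$ as $\eta\to0$. As above, (c) for $\kappa$ then implies (d) for the second choice of $\zeta$. It thus suffices to prove the conclusion of Theorem 1 for $K(x,y)=\langle\zeta_x,\zeta_y\rangle$ in both cases. In both, $\zeta_0=0$ and the derivatives of positive order at $0$ are independent.

Let $\Delta=\{(i,j)\in\mathbb N^2:0<i+j\le n\}$, and let $\ell_t$ be the Lagrange polynomials of degree $n$ for the nodes $\Delta\cup\{0\}$. By Taylor's formula,

$$\zeta_{\varepsilon x}=\sum_{t\in\Delta}\ell_t(x)\,\zeta_{\varepsilon t}+O(\varepsilon^{n+1}),$$

and the Gram matrix of $(\zeta_{\varepsilon t})_{t\in\Delta}$ is at least $c\varepsilon^{2n}I$. Tilt by a mass $\varepsilon^{-2n-1}$ at each $\varepsilon t$ and multiply the kernel by $\varepsilon^{-2n-1}$. That Gram matrix then tends to $I$ and the remainder becomes negligible. So $\mathcal M(K)$ contains the Gram matrices of $\sum_{t\in\Delta}\ell_t(x)\ell_t(y)$.

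An infinite mass at a node removes its term from this sum. Take $n=2^r$ and keep only the nodes $(2^k,n-2^k)$ for $1\le k\le r$. The remaining feature map $v(x)\in\mathbb R^r$ has coordinates $\binom{x_1}{2^k}\binom{x_2}{n-2^k}$. Their pairwise products have distinct monomials of top degree, so the matrices $v(x)v(x)^\top$ span the symmetric matrices. Every $Q\succ0$ is therefore of the form $T_\nu$, and the corresponding tilt equals $Q^{-1}$ on the $r$ nodes. $\square$

The proposition applies to every nonzero smooth stationary kernel with a spectral density, such as the inverse multiquadric, on any open set. In particular it applies to the Gaussian kernel of [1], with any fixed width, on the unit square. The value $\alpha=1$ used in the experiments of [1] is admissible, but for pixels ranging over the square and small regularization it is an isolated admissible value.

Two questions are not settled here. We do not determine, for a given $\alpha$ with $2\alpha\notin\mathbb N$, how small $\eta$ must be for (1) to fail. Nor do we know whether Theorem 1 holds for every continuous strictly p.d. kernel on a disc, with no assumption of decay or smoothness.
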